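# Reconstruction of Tensors of Any Order Using Multi-Way Projections: The Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caiafa and Cichocki gave a direct formula that recovers an $N$th-order tensor of multilinear rank $(R,\dots,R)$ from its multi-way projections. They bounded its error under model noise for matrices, and for third-order tensors with one uncompressed mode. We give non-iterative reconstructions with error bounds for every order and every number $m\ge R$ of Gaussian sensing rows per mode. The bounds depend neither on the dimensions of the tensor nor on its singular values. We also prove a lower bound that holds for all sensing matrices and all reconstruction methods. Together these results determine how the optimal squared-error amplification grows with the order. If $m/R\to\alpha>1$, and the rank is superlogarithmic and subexponential in $N$, the amplification is $(\max\{1,1/(\alpha-1)\}+o(1))^N$. Twofold oversampling is therefore the exact threshold for exponential instability. For any fixed $a>0$, the amplification is at most $R$ times a polynomial in $N$ once $m\ge\max\{2R-1,N^{1+a}\}$.

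**Index Terms:** Compressed sensing, Kronecker sketching, minimax bounds, multi-way projections, Tucker model.

## I. Introduction

Compressed sensing (CS) recovers a structured signal from few linear measurements. Real signals follow their model only approximately, so a reconstruction is useful only if it does not amplify the model error too much. For tensors, every mode can contribute to this amplification. We ask when these contributions must multiply.

### A. Multidimensional CS

In Kronecker CS [2], a separate sensing matrix $\Phi_n$ acts on each mode. Caiafa and Cichocki [1] observe the $N$ tensors obtained by compressing every mode but one. The same $\Phi_n$ is used whenever mode $n$ is compressed, and it has as many rows as the rank. Their formula is exact on tensors of low multilinear rank.

For model error $\epsilon$, their stability theorems give bounds of the form $a\tau+b\epsilon+c\epsilon^2/\tau$, where $\tau$ is a truncation level. These cover $N=2$, and $N=3$ with $\Phi_3=I$. With Gaussian matrices, the constants grow with the dimensions of the tensor.

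### B. Stability at higher orders

Bucci and Robol [3] point out the difficulty of analyzing the formula of [1] for larger $N$, and introduce additional sketches to stabilize it. Sun et al. [4] use unstructured Gaussian sketches for the factors and an independent sketch for the core. Hendrikx and De Lathauwer [5] study exact recovery from Kronecker measurements.

The closest stability result is due to Haselby et al. [6]. They obtain squared error $O(N\epsilon^2)$ from $N+1$ Kronecker sketches, each with its own matrices, using $O(RN^2\ln(NI^N))$ rows per mode for side length $I$. For coordinate sampling, the perturbation bounds of [7] contain factors exponential in $N$. Sharp bounds for several matrix algorithms, including generalized Nyström, are proved in [8].

**Table I.** Stability guarantees. Here $0<a\le1$, and $C,c$ are absolute constants.

| Article | Measurements | Rows per mode | Squared error divided by $\epsilon^2$ |
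|---|---|---|---|
| [1] | Multi-way; $N=2$, or $N=3$ with $\Phi_3=I$ | $R$ | Depends on the dimensions |
| [4] | Unstructured factor sketches, independent core sketch | $4R+3$ (core) | At most $4N$ |
| [6] | Separate Kronecker sketches | $O(RN^2\ln(NI^N))$ | $O(N)$ |
| This article | Multi-way, any $N$ | $\max\{2R-1,N^{1+a}\}$ | At most $RN^{C/a}$ |
| This article | Multi-way, any matrices and method | $m\le 2R-2$ | At least $cN^{-2}\big(\frac{R}{m-R+1}\big)^{N-2}$ |

We keep the measurement model of [1] and allow $m\ge R$ rows. Put

$$p=m-R+1,\qquad \beta=\max\{1,R/p\}.$$

Let $K^\star$ be the best achievable ratio of squared reconstruction error to $\epsilon^2$, defined in Section II-B. Our main result, Theorem V.3, shows that for $m\ge N^{1+a}$,

$$cN^{-2}\beta^{N-2}\ \le\ K^\star\ \le\ R\,(Nm/p)^{C/a}\,e^{CN/p}\,\beta^N .$$

It also gives a bound without any restriction on $N$.

A factor of two already appears in [4], as a sufficient ratio between the sizes of the core and factor sketches. That analysis uses their independence, which is absent here. We handle the dependence by estimating the Gram matrices of the unfoldings so accurately that each factor of the reconstruction is essentially a function of a single sensing matrix. The estimate uses the classical jackknife and Hoeffding decomposition; see [10].

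Our lower bound combines an explicit family of invisible tensors with the standard devices of random rotations and Gaussian priors. Related lower bounds for sketched least squares appear in [8], [9].

### C. Paper organization

Section II contains definitions and preliminary lemmas. Section III treats exact recovery and gives a first stability bound for every order. Section IV develops the main reconstruction. Section V proves the lower bound and derives the threshold. Section VI discusses what remains open.

## II. Notation, Definitions and Preliminary Results

### A. Tensor notation and operations

Tensors are written in calligraphic letters, and $\mathcal X_{(n)}$ is the mode-$n$ unfolding. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The positive absolute constants $C,c$ may change from line to line.

A matrix with index $n$ acts on mode $n$, so $M_n\mathcal X=\mathcal X\times_nM_n$. For $T\subseteq[N]$, the operator $M_T$ applies $M_n$ in each mode $n\in T$ and the identity elsewhere. We abbreviate $[N]\setminus\{n\}$ by $-n$. We will use the fact that $0\preceq M_n\preceq M_n'$ for all $n$ implies $\bigotimes M_n\preceq\bigotimes M'_n$.

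### B. Tucker model and multi-way projections

Throughout, $N\ge2$ and $I_n\ge m\ge R\ge2$. A tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ is *$\epsilon$-admissible* if

$$\mathcal X=\mathcal X_0+\mathcal E,\qquad\|\mathcal E\|_F\le\epsilon,$$

where, for each $n$, the mode-$n$ fibers of $\mathcal X_0$ lie in the range of a matrix $U_n$ with $R$ orthonormal columns. Given $\Phi_n\in\mathbb R^{m\times I_n}$, the multi-way projections and their core are

$$\mathcal Z^{(n)}=\Phi_{-n}\mathcal X\quad(n\in[N]),\qquad \mathcal W=\Phi_{[N]}\mathcal X=\Phi_n\mathcal Z^{(n)}. \tag{1}$$

A *scheme* consists of random sensing matrices, drawn independently of $\mathcal X$, and a measurable, possibly randomized rule that computes $\hat{\mathcal X}$ from these matrices and (1). The constant $K^\star=K^\star(N,R,m)$ is the infimum of the numbers $K$ such that, for all dimensions and all $\epsilon>0$, some scheme satisfies

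$$\mathbb P\{\|\mathcal X-\hat{\mathcal X}\|_F^2\le K\epsilon^2\}\ge 3/4\quad\text{for every $\epsilon$-admissible }\mathcal X .$$

### C. Gaussian matrices

Let $\Omega$ be an $m\times R$ standard Gaussian matrix, and put

$$H=\Omega^\top\Omega,\qquad\gamma=\operatorname{tr}H^{-1},\qquad\bar\gamma=\max\{1,\gamma\}.$$

We use three known facts.

- **(G1)** [11] For a $k\times l$ standard Gaussian matrix with $k\ge l$, and $u\ge0$, each of the events $\sigma_{\max}>\sqrt k+\sqrt l+u$ and $\sigma_{\min}<\sqrt k-\sqrt l-u$ has probability at most $e^{-u^2/2}$.
- **(G2)** [12, Prop. A.3] For $t\ge1$, we have $\mathbb P\{\|\Omega^\dagger\|>te\sqrt m/p\}\le t^{-p}$.
- **(G3)** Each $1/(H^{-1})_{ii}$ has the $\chi^2_p$ distribution, so $\rho:=\mathbb E\gamma=R/(p-2)$ for $p\ge3$. For $p\ge5$, the inverse Wishart moments [13] give $\operatorname{Var}\gamma=\dfrac{2\rho(1+\rho)}{(p-1)(p-4)}$.

**Lemma II.1.** We have $\mathbb E(\bar\gamma/\beta)^{1/4}\le e^{C/p}$ and $\mathbb E\gamma^{-1}\le p/R$. If $R\ge p$, then $\mathbb E[\|H^{-1}\|/\gamma]\le C/p$.

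*Proof.* See Appendix A.

### D. A regularized inverse

For a sensing matrix $\Phi$, a symmetric matrix $G$ and $\lambda>0$, define

$$D(G)=G\Phi^\top(\Phi G\Phi^\top+\lambda I)^{-1}, \tag{2}$$

with the value zero if the inverse does not exist. If $\Phi=\Phi_n$, $Z=\mathcal Z^{(n)}_{(n)}$ and $G=ZZ^\top$, then the limit as $\lambda\to0$ is the factor $Z\mathcal W_{(n)}^\dagger$ of [1].

In the next two lemmas, $U$ has $R$ orthonormal columns, and $G\succeq0$ has its range inside that of $U$. We write

$$D=D(G),\qquad M=\Phi G\Phi^\top+\lambda I,\qquad P=D\Phi .$$

**Lemma II.2.** Let $U,G,\lambda$ be fixed, and let $\Phi$ have independent $N(0,1/m)$ entries. Define $\bar\gamma$ from $\Omega=\sqrt m\,\Phi U$. Then $\mathbb E[P^\top P/\bar\gamma]\preceq I$.

**Lemma II.3.** Let $\kappa\ge3$ and $\sigma_{\min}(\Phi U)\ge1/\kappa$.

1. We have $\|D\|\le\kappa$ and $\|(I-P)G^{1/2}\|\le\kappa\sqrt\lambda$.
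2. Let $\Pi$ be an orthogonal projector with $\|\Phi\Pi\|\le\kappa$, and let $\eta=1/(8N\kappa^3)$. If $\tilde G$ is symmetric and $\pm(\tilde G-G)\preceq2\eta(G+\lambda\Pi)$, then $\tilde D=D(\tilde G)$ satisfies
$$(\tilde D-D)^\top(\tilde D-D)\preceq N^{-2}\lambda M^{-1}.$$

*Proofs.* See Appendix B.

## III. Exact Recovery and a First Stability Bound

In this section and the next, all entries of all $\Phi_n$ are independent $N(0,1/m)$ variables. Hence $\mathbb E\|\Phi_T\mathcal Y\|_F^2=\|\mathcal Y\|_F^2$ for fixed $\mathcal Y$. We fix an $\epsilon$-admissible tensor and $\delta\in(0,1/8)$, and set

$$\kappa=\frac{3m}{p}\Big(\frac N\delta\Big)^{1/p}.$$

Let $V_n$ contain $R$ leading left singular vectors of $\mathcal Z^{(n)}_{(n)}$, chosen as a measurable function of that matrix. Put

$$A_n=U_n(\Phi_nU_n)^\dagger,\qquad B_n=V_n(\Phi_nV_n)^\dagger,$$

and let $\Pi_n$ be the orthogonal projector onto the range of $[U_n\ V_n]$.

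The *pilot reconstruction* is $B_{[N]}\mathcal W$. It is the SVD and least-squares reconstruction of [5], [6], applied to the shared measurements (1). It has no threshold parameter.

**Theorem III.1.** With probability at least $1-4\delta$,

$$\|A_n\|,\ \|B_n\|,\ \|\Phi_n\Pi_n\|\le\kappa\quad\text{for all }n, \tag{3}$$

and

$$\|B_T\mathcal W-\Phi_{T^c}\mathcal X_0\|_F\le 4N\kappa^{|T|}\epsilon/\sqrt\delta\quad\text{for all }T\subseteq[N]. \tag{4}$$

In particular, the pilot error is then at most $(1+4N\kappa^N/\sqrt\delta)\epsilon$. When $\epsilon=0$, the pilot is almost surely exact.

*Proof.* The tensor $\mathcal Z^{(n)}$ does not involve $\Phi_n$, so $V_n$ and $\Pi_n$ are independent of $\Phi_n$. By (G2), each bound on $A_n$ or $B_n$ fails with probability at most $\delta/N$. Put $x=\ln(N/\delta)/m$. Since $\Pi_n$ has rank at most $2m$, (G1) gives

$$\|\Phi_n\Pi_n\|\le1+\sqrt2+\sqrt{2x}\le3e^x\le\kappa$$

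with the same failure probability. Thus (3) fails with probability at most $3\delta$.

Let $\mathcal W_0=\Phi_{[N]}\mathcal X_0$, so that $A_T\mathcal W_0=\Phi_{T^c}\mathcal X_0$. Let $\mathcal F_n=(I-V_nV_n^\top)\mathcal Z^{(n)}$. The Eckart–Young theorem gives $\|\mathcal F_n\|_F\le\|\Phi_{-n}\mathcal E\|_F$. Since $B_n\Phi_nV_n=V_n$,

$$(B_n-A_n)\mathcal W_0=(B_n\Phi_n-I)\mathcal F_n-B_n\Phi_{[N]}\mathcal E+\Phi_{-n}\mathcal E .$$

The tensor on the left of (4) equals $B_T\Phi_{[N]}\mathcal E+(B_T-A_T)\mathcal W_0$. Telescope $B_T-A_T$ one mode at a time. Under (3), the norm is at most $\kappa^{|T|}\zeta$, where

$$\zeta=(N+1)\|\Phi_{[N]}\mathcal E\|_F+\sum_n\big(\|\Phi_{-n}\mathcal E\|_F+\|\Phi_n\mathcal F_n\|_F\big).$$

Each norm here has second moment at most $\epsilon^2$, because $\mathcal F_n$ is independent of $\Phi_n$. Hence $\mathbb E\zeta^2\le(4N\epsilon)^2$, and Markov's inequality finishes the proof. ∎

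## IV. Stable Reconstructions of Approximately Low Multilinear-Rank Tensors

The pilot bound loses a factor $\kappa$ for each decompressed mode. We will therefore decompress only a few modes at a time, and use the results to estimate

$$G_n=(\mathcal X_0)_{(n)}(\mathcal X_0)_{(n)}^\top .$$

**Algorithm 1.** The inputs are the measurements (1), the sensing matrices, the rank $R$, a depth $s\in[N]$, and $\lambda>0$.

1. Compute $B_1,\dots,B_N$.
2. For each $n$ and each $T\subseteq-n$ with $|T|<s$, set $Y_{n,T}=(B_{T\cup\{n\}}\mathcal W)_{(n)}$.
3. Form the jackknife estimates
$$\tilde G_n=\sum_{S\subseteq-n,\ |S|<s}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\,Y_{n,T}Y_{n,T}^\top. \tag{5}$$
4. Compute $\tilde D_n=D(\tilde G_n)$ from (2), with $\Phi=\Phi_n$, and return
$$\hat{\mathcal X}_\lambda=\mathcal W\times_1\tilde D_1\times_2\cdots\times_N\tilde D_N .$$

The range of $\tilde G_n$ lies in that of $V_n$. Thus the output has multilinear rank at most $(R,\dots,R)$, and (5) can be evaluated with $R\times R$ matrices. It has at most $q=(2N)^{s-1}$ terms.

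### A. Selection of the parameters

Set

$$\eta=\frac1{8N\kappa^3},\qquad\omega_s=\sum_{j=s}^{N-1}\binom{N-1}{j}\Big(\frac8m\Big)^j .$$

Choose the least $s\in[N]$ such that

$$NR^2\omega_s\le\delta\eta^2. \tag{6}$$

Such an $s$ exists because $\omega_N=0$. Finally, fix any positive

$$\lambda\ge\lambda_0:=32\,(2N)^{2s+4}\kappa^{2s+8}e^{N/m}\epsilon^2/\delta^2. \tag{7}$$

### B. Accuracy of the Gram matrices

**Lemma IV.1.** With probability at least $1-6\delta$, the bounds (3) hold and

$$\pm(\tilde G_n-G_n)\preceq2\eta(G_n+\lambda\Pi_n)\quad\text{for all }n.$$

*Proof.* Fix $n$, and write $G=G_n$ and $Y_T=Y_{n,T}$. Let $Y_T^0$ be the mode-$n$ unfolding of $\Phi_{(T\cup\{n\})^c}\mathcal X_0$.

*Step 1: an orthogonal expansion.* The matrix $\Psi=(G^\dagger)^{1/2}(\mathcal X_0)_{(n)}$ satisfies $\|\Psi\|\le1$ and $\|\Psi\|_F^2\le R$. Put $\Delta_k=\Phi_k^\top\Phi_k-I$, and $Q_J=\Psi\Delta_J\Psi^\top$ for $J\subseteq-n$. Expanding the Kronecker product gives

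$$Y_T^0Y_T^{0\top}=G^{1/2}\Big(\sum_{J\cap T=\emptyset}Q_J\Big)G^{1/2}. \tag{8}$$

The $\Delta_k$ are independent and centered, so $\mathbb E\langle Q_J,Q_{J'}\rangle=0$ for $J\ne J'$.

For any fixed matrix $F$,

$$\mathbb E\langle\Delta_k,F\rangle^2=(\|F\|_F^2+\operatorname{tr}F^2)/m\le2\|F\|_F^2/m .$$

The covariance operator of $\bigotimes_{k\in J}\Delta_k$ therefore has norm at most $(2/m)^{|J|}$. Reshape row $i$ of $\Psi$ into a matrix $\Psi_i$ whose rows are indexed by the modes in $J$. Then $(Q_J)_{ij}=\langle\bigotimes_{k\in J}\Delta_k,\Psi_i\Psi_j^\top\rangle$. Summing over $i,j$ gives

$$\mathbb E\|Q_J\|_F^2\le R^2(2/m)^{|J|}. \tag{9}$$

*Step 2: cancellation.* Let $\tilde G^0$ be (5) with $Y_T^0$ in place of $Y_T$. On substituting (8), the coefficient of $Q_J$ is

$$\sum_{|S|<s}(-1)^{|S|}\sum_{T\subseteq S\setminus J}(-1)^{|T|}=\sum_{S\subseteq J,\ |S|<s}(-1)^{|S|}.$$

This equals $1$ for $J=\emptyset$, vanishes for $0<|J|<s$, and always has modulus at most $2^{|J|}$. Hence $\tilde G^0-G=G^{1/2}QG^{1/2}$ for a symmetric $Q$ with $\mathbb E\|Q\|_F^2\le R^2\omega_s$. By (6), with probability at least $1-\delta$, every mode satisfies

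$$\pm(\tilde G^0-G)\preceq\eta G. \tag{10}$$

*Step 3: the size of the terms.* Each row of $\Psi$, viewed as a tensor, has its mode-$k$ fibers in the range of $U_k$. So (3) gives $Q_{\{k\}}\preceq\kappa^2I$. For the remaining terms, put

$$\xi_T=\Big\|\sum_{|J|\ge2,\ J\cap T=\emptyset}Q_J\Big\|_F .$$

By (9) and $R\le m$,

$$\mathbb E\xi_T^2\le R^2\sum_{j\ge2}\frac{(2N/m)^j}{j!}\le2N^2e^{2N/m}.$$

With probability at least $1-\delta$, the sum of the $\xi_T$ over all modes and all pairs $(S,T)$ is at most $2qN^2e^{N/m}/\delta$. When this and (3) hold, (8) yields

$$\sum_{(S,T)}Y_T^0Y_T^{0\top}\preceq q\big(N\kappa^2+2N^2e^{N/m}/\delta\big)G\preceq qb\,G,\qquad b:=\kappa^2N^2e^{N/m}/\delta. \tag{11}$$

*Step 4: model error.* The columns of $Y_T-Y_T^0$ lie in the range of $\Pi_n$. Under (4), this matrix has norm at most $d=4N\kappa^s\epsilon/\sqrt\delta$. For $0<u\le1$, it follows that

$$\pm(Y_TY_T^\top-Y_T^0Y_T^{0\top})\preceq u\,Y_T^0Y_T^{0\top}+(2d^2/u)\,\Pi_n .$$

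Take $u=\eta/(qb)$ and sum over the pairs $(S,T)$. Since $2q^2bd^2/\eta^2=\lambda_0$, (11) gives

$$\pm(\tilde G_n-\tilde G^0)\preceq\eta G+\eta\lambda_0\Pi_n .$$

Adding (10) proves the claim. The total failure probability is at most $4\delta+\delta+\delta$. ∎

### C. Error upper bound for arbitrary order

**Theorem IV.2.** Let

$$\bar\gamma_n=\max\{1,\|A_n\|_F^2/m\},\qquad\Gamma=\prod_{n=1}^N\bar\gamma_n .$$

With the parameters (6) and (7), the following hold with probability at least $1-8\delta$:

$$\|\mathcal X-\hat{\mathcal X}_\lambda\|_F^2\le\frac{CN^2\kappa^2R\lambda}{\delta}\,\Gamma,\qquad\Gamma\le\delta^{-4}e^{CN/p}\beta^N .$$

*Proof.* Define $D_n,M_n,P_n$ from the deterministic matrix $G_n$, as in Section II-D. Put

$$\tilde P_n=\tilde D_n\Phi_n,\qquad\Theta_n=\lambda\Phi_n^\top M_n^{-1}\Phi_n\preceq\Phi_n^\top\Phi_n .$$

On the event of Lemma IV.1, Lemma II.3 gives $(\tilde P_n-P_n)^\top(\tilde P_n-P_n)\preceq\Theta_n/N^2$. On that event, therefore,

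$$\tilde P_n^\top\tilde P_n\preceq F_n:=(1+1/N)\big(P_n^\top P_n+\Theta_n/N\big),$$

$$(I-\tilde P_n)^\top(I-\tilde P_n)\preceq L_n:=2\,\mathbf 1_{\{\|A_n\|\le\kappa\}}\big((I-P_n)^\top(I-P_n)+\Theta_n\big).$$

Now use

$$\mathcal X-\hat{\mathcal X}_\lambda=\sum_n\tilde P_{[n-1]}(I-\tilde P_n)\mathcal X .$$

Taking Kronecker products of the preceding inequalities gives, on the same event,

$$\|\mathcal X-\hat{\mathcal X}_\lambda\|_F^2\le\Xi:=N\sum_n\langle\mathcal X,F_{[n-1]}L_n\mathcal X\rangle. \tag{12}$$

Although $\tilde P_n$ depends on every sensing matrix, the positive semidefinite matrices $F_n$ and $L_n$ depend on $\Phi_n$ alone. We can thus bound the unconditional expectation of $\Xi/\Gamma$ using independence. Lemma II.2 and $\mathbb E\Theta_n\preceq I$ give

$$\mathbb E[F_n/\bar\gamma_n]\preceq(1+1/N)^2I .$$

If $\|A_n\|\le\kappa$, the first part of Lemma II.3 gives

$$\|(I-P_n)\mathcal X\|_F\le\kappa\sqrt{\lambda R}+\epsilon+\kappa\|\Phi_n\mathcal E\|_F .$$

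Also, $\langle\mathcal X_0,\Theta_n\mathcal X_0\rangle=\lambda\operatorname{tr}(M_n^{-1}\Phi_nG_n\Phi_n^\top)\le\lambda R$, and $\mathbb E\langle\mathcal E,\Theta_n\mathcal E\rangle\le\epsilon^2$. Since $\lambda\ge\epsilon^2$, we obtain $\mathbb E\langle\mathcal X,L_n\mathcal X\rangle\le C\kappa^2R\lambda$.

Every $\bar\gamma_k$ is at least one, so

$$\mathbb E[\Xi/\Gamma]\le N(1+1/N)^{2N}\sum_n\mathbb E\langle\mathcal X,L_n\mathcal X\rangle\le CN^2\kappa^2R\lambda .$$

Markov's inequality and (12) prove the first bound outside an event of probability $7\delta$. Finally, independence and Lemma II.1 give $\mathbb E(\Gamma/\beta^N)^{1/4}\le e^{CN/p}$. Markov's inequality then proves the second bound with failure probability at most $\delta$. ∎

## V. Lower Bound and the Optimal Oversampling Ratio

### A. Error lower bound for every scheme

**Lemma V.1.** Let $x$ be a centered Gaussian vector with invertible covariance $\Sigma$, observed through a fixed linear map. Let $\mathsf N$ be a linear map into its kernel, with $\|\mathsf Nz\|\ge\|z\|$ for all $z$. Put $\Lambda=\mathsf N^\top\Sigma^{-1}\mathsf N$. Then every estimator satisfies

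$$\mathbb P\{\|x-\hat x\|^2\le u\operatorname{tr}\Lambda^{-1}\}\le\sqrt{eu}\qquad(u>0).$$

*Proof.* The vector $\xi=\Lambda^{-1}\mathsf N^\top\Sigma^{-1}x$ has covariance $\Lambda^{-1}$. It is uncorrelated with, and hence independent of, $x-\mathsf N\xi$. The latter vector determines the observation. Since $\mathsf N^\dagger$ is a contraction, $\|x-\hat x\|\ge\|\xi+z\|$ for some $z$ independent of $\xi$. For $\theta>0$, a Gaussian integral gives

$$\mathbb Ee^{-\theta\|\xi+z\|^2}\le\det(I+2\theta\Lambda^{-1})^{-1/2}\le(2\theta\operatorname{tr}\Lambda^{-1})^{-1/2}.$$

Apply Markov's inequality with $\theta=1/(2u\operatorname{tr}\Lambda^{-1})$. ∎

**Theorem V.2.** Suppose that $I_n\ge CN^3m$ for all $n$, and let $\epsilon>0$. For every scheme, there is an $\epsilon$-admissible tensor such that, with probability at least $1/2$,

$$\|\mathcal X-\hat{\mathcal X}\|_F^2>cN^{-2}\beta^{N-2}\epsilon^2 .$$

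*Proof.* We construct a random tensor, independent of the sensing matrices, with two properties. It is admissible with probability at least $15/16$, and the displayed inequality fails with probability at most $1/4$. Conditioning on admissibility then gives the required fixed tensor.

If $\beta=1$, take independent, identically distributed centered Gaussian entries with total variance $\epsilon^2/16$. The kernel of (1) has at least half the ambient dimension. Apply Lemma V.1 with an isometry onto that kernel, for which $\operatorname{tr}\Lambda^{-1}\ge\epsilon^2/32$. From now on, assume $\beta=R/p>1$.

*Step 1: random rotations.* Enlarging row spaces only adds information, so assume that each $\Phi_n$ has rank $m$. Rotate the modes of the signal by independent Haar orthogonal matrices $O_n$, and reveal these to the estimator. This preserves admissibility and is equivalent to replacing $\Phi_n$ by $\Phi_nO_n$.

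The new row spaces are independent and uniformly distributed. We may therefore realize them as the row spaces of independent standard Gaussian matrices $[\Omega_n\ \Omega_n']$. Here $\Omega_n$ has $R$ columns and $\Omega'_n$ has $J_n=I_n-R$ columns. Put $H_n=\Omega_n^\top\Omega_n$ and $\gamma_n=\operatorname{tr}H_n^{-1}$.

*Step 2: invisible tensors.* Define

$$E_n=\begin{pmatrix}I_R\\0\end{pmatrix},\qquad L_n=\begin{pmatrix}0\\(\Omega_n')^\dagger\Omega_n\end{pmatrix}.$$

Then $\Phi_nE_n=\Phi_nL_n$. On $(\mathbb R^R)^{\otimes N}$, set

$$\mathsf N=E_{[N]}-\sum_nE_nL_{-n}+(N-1)L_{[N]}. \tag{13}$$

Apply $\Phi_{-j}$. All terms then agree in the modes other than $j$, and their mode-$j$ factors sum to

$$E_j-E_j-(N-1)L_j+(N-1)L_j=0 .$$

Thus $\mathsf N$ maps into the kernel of (1). Its $N+2$ terms occupy disjoint blocks of the tensor. The first term is an isometry, so $\|\mathsf Nz\|\ge\|z\|$.

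*Step 3: the random signal.* Give these blocks independent centered Gaussian entries, with constant variance within each block. Set all other entries to zero. Choose the variances as follows:

- Each entry of the leading $R\times\cdots\times R$ block has variance $t^2$.
- Each of the $N$ middle blocks has total variance $\epsilon^2/(32N)$.
- The last block has total variance $\epsilon^2/32$.

The expected squared norm outside the leading block is $\epsilon^2/16$. So the tensor is admissible with probability at least $15/16$, for every $t$.

Condition on the sensing matrices and rotations, and apply Lemma V.1 on the span of these blocks. With $H'_k=J_kL_k^\top L_k$, we have

$$\Lambda=t^{-2}I+\frac{32}{\epsilon^2}\Big(NR\sum_nH'_{-n}+(N-1)^2H'_{[N]}\Big).$$

*Step 4: bounding $\Lambda$.* Note that $L_k^\top L_k=\Omega_k^\top(\Omega_k'\Omega_k'^\top)^{-1}\Omega_k$. By (G1) and the dimension assumption, with probability at least $15/16$,

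$$H'_k\preceq\Big(1-\frac1{2N}\Big)^{-1}H_k\quad\text{for all }k.$$

Choose a deterministic $t$ so large that $t^{-2}I\preceq64N^2\epsilon^{-2}H_{[N]}$ with probability at least $15/16$. On these two events, use $(1-1/(2N))^{-N}\le2$ and $I\preceq\|H_n^{-1}\|H_n$ to obtain

$$\Lambda\preceq\frac{128N^2}{\epsilon^2}\Big(1+\frac RN\sum_n\|H_n^{-1}\|\Big)H_{[N]} .$$

Consequently,

$$\operatorname{tr}\Lambda^{-1}\ge\frac{\epsilon^2}{128N^2\Upsilon},\qquad\Upsilon=\Big(1+\frac RN\sum_n\|H_n^{-1}\|\Big)\prod_k\gamma_k^{-1}.$$

By independence and Lemma II.1,

$$\mathbb E\Upsilon\le\beta^{-N}+\frac{CR}p\,\beta^{-(N-1)}\le C\beta^{2-N}.$$

Markov's inequality now gives $\operatorname{tr}\Lambda^{-1}\ge cN^{-2}\beta^{N-2}\epsilon^2$ outside events of total probability $3/16$. Lemma V.1 with $\sqrt{eu}=1/16$ completes the proof. ∎

### B. The optimal stability constant

**Theorem V.3.** Let $s$ be given by (6) with $\delta=1/32$. For all $N\ge2$ and $m\ge R\ge2$,

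$$cN^{-2}\beta^{N-2}\ \le\ K^\star(N,R,m)\ \le\ R\,(Nm/p)^{Cs}\,e^{CN/p}\,\beta^N, \tag{14}$$

and Algorithm 1 achieves the upper bound. The depth always satisfies $s\le C(N/m+\ln N)$. If $m\ge N^{1+a}$ with $0<a\le1$, then $s\le C/a$. In particular:

1. If $m\ge\max\{2R-1,N^{1+a}\}$, then $K^\star\le RN^{C/a}$.
2. If $N\to\infty$, $m/R\to\alpha\in(1,\infty)$, $\ln N=o(R)$ and $\ln R=o(N)$, then
$$(K^\star)^{1/N}\longrightarrow\max\Big\{1,\frac1{\alpha-1}\Big\}.$$
3. If $m=R\ge N^2$, then $cR^{N-3}\le K^\star\le C^NR^{N+C}$.

*Proof.* Theorem V.2 gives the lower bound. For the upper bound, use Theorem IV.2 with $\lambda=\lambda_0$, together with $\kappa\le96Nm/p$ and $Nm/p\ge2$.

Condition (6) holds whenever $\omega_s\le(Nm)^{-C}$. Moreover,

$$\omega_s\le\sum_{j\ge s}\frac{(8N/m)^j}{j!}.$$

If $m\ge N^{1+a}$, then $N/m\le(Nm)^{-a/4}$. Hence $\omega_s\le e^8(Nm)^{-as/4}$, which gives $s\le C/a$. This covers $m\ge N^2$. For $m<N^2$, the bound $\omega_s\le2^{-s}e^{16N/m}$ gives $s\le C(N/m+\ln N)$.

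In case 1, we have $\beta=1$ and $p\ge m/2\ge N/2$. In case 2, $m/p$ is bounded and $R/p\to1/(\alpha-1)$. Each of $\ln R$, $s\ln N$ and $N/p$ is $o(N)$, so the $N$th roots of both sides of (14) have the stated limit. In case 3, $p=1$, $\beta=R$ and $s\le C$. ∎

## VI. Conclusions and Discussion

Multi-way projections admit non-iterative, dimension-free stable reconstruction at every order. In the regime of Theorem V.3(2), Algorithm 1 attains the optimal exponential growth rate, and twofold oversampling is exactly what is needed to remove that growth.

The experiments in [1] suggested that higher order improves stability. In the worst case the opposite holds: without oversampling, every method amplifies the squared model error by at least $cR^{N-2}/N^2$.

Our upper bounds use Gaussian matrices and hold for each fixed tensor. Like the optimal threshold in [1], the parameter $\lambda$ requires a bound on $\epsilon$. The prefactor is large and has not been optimized, and [6] gives a smaller one when its much heavier oversampling is available. We do not know whether the factor $R$ in (14) can be removed. The exact growth rate for fixed $m$ and $R$ as $N\to\infty$ also remains open.

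## Appendix A: Proof of Lemma II.1

For $p\ge5$, (G3) gives

$$\mathbb E\bar\gamma\le\max\{1,\rho\}+\sqrt{\operatorname{Var}\gamma}\le\beta(1+C/p).$$

The first claim follows from Jensen's inequality.

For $p\le4$, delete two columns of $\Omega$, and let $\gamma'$ be the resulting inverse trace, with $\gamma'=0$ if $R=2$. Interlacing gives $\gamma\le\gamma'+2\|H^{-1}\|$. We have $\mathbb E\gamma'=(R-2)/p\le\beta$, while (G2) gives $\mathbb E\|H^{-1}\|^{1/4}\le Cm^{1/4}\le C\beta^{1/4}$. This proves the first claim.

The arithmetic–harmonic mean inequality gives

$$\gamma^{-1}\le R^{-2}\sum_i\frac1{(H^{-1})_{ii}} .$$

Hence $\mathbb E\gamma^{-1}\le p/R$ and $\mathbb E\gamma^{-2}\le p(p+2)/R^2$. If $R\ge p\ge5$, then $m\le2R$, and (G2) gives $\mathbb E\|H^{-1}\|^2\le Cm^2/p^4$. The last claim follows from the Cauchy–Schwarz inequality. For $p\le4$, use $\|H^{-1}\|\le\gamma$. ∎

## Appendix B: Bounds for the Regularized Inverse

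**Proof of Lemma II.2.** Choose an orthonormal eigenbasis $(u_i)$ of $G$ whose first $R$ vectors span the range of $U$. Denote the eigenvalues by $\mu_i$. The vectors $g_i=\Phi u_i$ are independent and Gaussian.

Changing the sign of one $g_i$ leaves $M$, $\bar\gamma$ and

$$D^\top D=M^{-1}\Big(\sum_j\mu_j^2g_jg_j^\top\Big)M^{-1}$$

unchanged. So the off-diagonal entries of $P^\top P/\bar\gamma$ in this basis are symmetrically distributed. It suffices to prove $\mathbb E[\|Pu_i\|^2/\bar\gamma]\le1$, which also establishes their integrability.

Let $M_i,D_i$ be defined from $G-\mu_iu_iu_i^\top$, and put $h=(1+\mu_ig_i^\top M_i^{-1}g_i)^{-1}\in(0,1]$. The Sherman–Morrison formula gives $Pu_i=(1-h)u_i+hD_ig_i$. The two terms are orthogonal, so

$$\|Pu_i\|^2=(1-h)^2+h^2\|D_ig_i\|^2 .$$

Let $U^{(i)}$ have columns $u_j$ with $j\le R$ and $j\ne i$. Put $\gamma^{(i)}=\|(\Phi U^{(i)})^\dagger\|_F^2/m$. This does not involve $g_i$, and interlacing gives $\gamma^{(i)}\le\gamma$. Since $D_i=U^{(i)}(\Phi U^{(i)})^\dagger\Phi D_i$ and $\|\Phi D_i\|\le1$, we have $\|D_i\|_F^2\le m\gamma^{(i)}$.

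Write $\mathbb E_i$ for expectation over $g_i$ alone. In an eigenbasis of $M_i$, the function $h^2$ is even in each coordinate of $g_i$ and nonincreasing in its square. Symmetry and Chebyshev's association inequality give

$$\mathbb E_i[h^2g_ig_i^\top]\preceq(\mathbb E_ih^2)\,I/m .$$

Therefore

$$\mathbb E_i\|Pu_i\|^2\le\mathbb E_i\big[(1-h)^2+h^2\gamma^{(i)}\big]\le\max\{1,\gamma^{(i)}\}.$$

Since $\bar\gamma\ge\max\{1,\gamma^{(i)}\}$, the claim follows. ∎

**Proof of Lemma II.3.** The columns of $D$ and $(I-P)G^{1/2}$ lie in the range of $U$. Their images under $\Phi$ are $I-\lambda M^{-1}$ and $\lambda M^{-1}\Phi G^{1/2}$. These have norms at most $1$ and $\sqrt\lambda$, which proves part 1.

For part 2, put $O=(G+\lambda\Pi)^{1/2}$. The hypothesis gives $\tilde G-G=OFO$ with $\|F\|\le2\eta$. Since $\Phi O^2\Phi^\top\preceq\kappa^2M$, we have $\|O\Phi^\top M^{-1/2}\|\le\kappa$. Hence

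$$\tilde M:=\Phi\tilde G\Phi^\top+\lambda I\succeq(1-2\eta\kappa^2)M\succeq M/2 .$$

Part 1 also gives

$$\|(I-P)O\|^2\le\kappa^2\lambda+(1+\kappa^2)^2\lambda\le4\kappa^4\lambda .$$

Direct multiplication shows that $(\tilde D-D)\tilde M=(I-P)(\tilde G-G)\Phi^\top$. Thus

$$\begin{aligned}\|(\tilde D-D)M^{1/2}\|&\le\|(I-P)O\|\,\|F\|\,\|O\Phi^\top M^{-1/2}\|\,\|M^{1/2}\tilde M^{-1}M^{1/2}\|\\&\le8\eta\kappa^3\sqrt\lambda=\sqrt\lambda/N .\end{aligned}$$

This is the required inequality. ∎
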